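# Anarchic Federated Exploration: Bandits and Reinforcement Learning with $M^2$ Messages

Claude

*Autonomous unpublished manuscript*

## Abstract

In asynchronous federated bandits and reinforcement learning (RL), $M$ workers explore one environment on their own schedules and share data only by contacting a server. Known algorithms match the regret guarantee of a centralized learner, but their number of contacts grows with the dimension and the horizon. We show that $M^2$ contacts suffice under every participation schedule that is independent of the observed outcomes. For any model class with log-cardinality $N$ and decoupling coefficient $\kappa$, an eluder-type dimension, our algorithm attains regret $\mathcal O(\sqrt{\kappa NT}(1+M/\sqrt C)+\kappa M)$ over $T$ rounds with $C$ contacts. A lower bound shows that this trade-off is optimal up to logarithms once the dimension is at least $8M$. For linear Markov decision processes (MDPs) of dimension $d$ and horizon $H$, a polynomial-time variant keeps the $\tilde{\mathcal O}(d^{3/2}H^2\sqrt T)$ regret of earlier work and reduces the contacts from $\tilde{\mathcal O}(dHM^2)$ to $M^2$.

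## 1. Introduction

Federated exploration lets many workers learn a common bandit or RL problem together. Its aim is a *linear speedup*: over $T$ rounds in total, $M$ workers should have the regret of one learner who sees all $T$ observations. Workers who never communicate lose a factor $\sqrt M$. In the asynchronous model of He et al. (2022) and Min et al. (2023), workers become active in arbitrary order, and only a worker can open a contact with the server.

However, the communication needed for this speedup is not understood. Existing algorithms i) freeze a worker's policy between contacts and ii) force a contact as soon as its new data become slightly informative. The number of contacts therefore scales with the complexity of the problem. For linear bandits, He et al. (2022) prove an upper bound of $\tilde{\mathcal O}(dM^2)$ and a lower bound of $\tilde\Omega(M)$. For linear MDPs, Min et al. (2023) prove $\tilde{\mathcal O}(dHM^2)$ and $\Omega(dM)$. For general model classes, we know of no matching bounds.

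The problem has a counterpart in federated optimization. In *anarchic federated learning* (Yang et al., 2022), each worker decides when to take part and how much local work to do. The server remembers past reports and keeps using them, so that uneven participation becomes staleness. Separate server-side and worker-side learning rates then make staleness a lower-order cost.

Exploration adds two difficulties. Workers with stale information repeat each other's experiments, and a worker that reacts strongly to its own few samples overfits them. This raises three questions: *1) Can the number of contacts be independent of the model class, the horizon and $T$? 2) If so, what is the optimal trade-off between regret and contacts? 3) Can the saving be obtained in polynomial time for linear MDPs?*

Our answers are the following.

- We prove a lower bound of order $M\sqrt{\kappa NT/C}$, up to logarithms, for all algorithms with $C$ contacts. It implies that $\tilde\Omega(M^2)$ contacts can be necessary even when the class has only $\mathcal O(M)$ models.

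- For general classes (GC), we give an Anarchic Federated Optimism algorithm, AFO-GC, that matches this bound. It has no communication trigger. A worker only has to contact the server at least once every $K$ of its own rounds. The proof converts any single-agent decoupling inequality into an asynchronous one by randomly coloring the workers' sessions.

- For linear MDPs, we give a polynomial-time value iteration (VI) version, AFO-VI. It removes the factor $dH$ and all logarithms from the communication bound of Min et al. (2023).

Section 2 discusses earlier work. Section 3 gives the model and the lower bound, and Section 4 gives the algorithms. Section 5 works out examples, and Section 6 concludes. Proofs are in the appendix.

## 2. Related Work

**1) Server-Coordinated Exploration:** Wang et al. (2020) and Dubey and Pentland (2021) study linear bandits and linear MDPs in which the server can synchronize all workers. Liang et al. (2026) reduce the size of the messages in federated RL with linear features. Amani et al. (2023) determine the communication cost for stochastic contexts and leave adversarial contexts open.

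**2) Asynchronous Exploration:** The closest works are He et al. (2022) and Min et al. (2023), whose protocol and measure of communication we adopt. An extension to eluder dimension $d_E$ (Anonymous, 2024) reports bandit regret $\tilde{\mathcal O}(\sqrt{d_ENT})$ with $\tilde{\mathcal O}(d_EM^2)$ contacts.

**3) Borrowed Tools and Key Differences:** The term "anarchic" is taken from Yang et al. (2022), whose server memory and two-sided learning rates resemble ours. The decoupling coefficient follows Dann et al. (2021) and Zhong et al. (2022), and optimism through a penalized objective follows Liu et al. (2023). Comparing models with online predictions goes back to Abbasi-Yadkori et al. (2012). AFO-VI builds on LSVI-UCB (Jin et al., 2020).

Dividing delayed rounds among several learners is also classical (Joulani et al., 2013). Used directly, it would cost $\sqrt M$ here. Our division is random and occurs only in the analysis, so each part is charged for a $1/M$ share of the pooled training error. The other new ingredients are the two ways of controlling local overfitting in Sections 4.1 and 4.2.

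## 3. Anarchic Federated Exploration

**1) Overview of the Model:** A finite class $\mathcal F$ contains an unknown model $f^*$. Each $f\in\mathcal F$ assigns a value $v_f(z)\in[0,1]$ to each decision $z$, and we write $v_*=v_{f^*}$. A decision may be a context–action pair, or an initial state together with a policy. There are $T\ge2$ rounds.

> **Algorithm 1: The General Framework.** In round $t$:
> 1. A worker $i_t\in[M]$ becomes active and receives a finite set $\mathcal Z_t$ of decisions. This set may depend on the entire past.
> 2. The worker chooses $z_t\in\mathcal Z_t$ and observes an outcome $o_t$.
> 3. The worker may make a *contact*, which consists of one upload followed by one download.

The regret is
$$\mathrm{Reg}=\mathbb E\sum_{t=1}^T\Big[\max_{z\in\mathcal Z_t}v_*(z)-v_*(z_t)\Big].$$

The contacts of a worker cut its rounds into nonempty *sessions*. Session $b$ begins after the contact in round $\sigma_b$ and ends with the contact in round $\tau_b$. We set $\sigma_b=0$ for a first session and $\tau_b=\infty$ for an unfinished one. For a round $t$ in session $b$, define:

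- $\mathcal S_t$, the rounds of all sessions $b'$ with $\tau_{b'}\le\sigma_b$. This is the server memory at the worker's last download.
- $\mathcal B_t$, the rounds of session $b$ before $t$.

Participation is *exogenous* if the active workers and contact times form an arbitrary fixed sequence, unknown to the algorithm. It is *adaptive* if they may depend on past outcomes. We set $\chi=0$ in the first case and $\chi=M$ in the second.

Let $\mathcal H_t$ denote the history up to and including the choice of $z_t$.

**Assumption 1 (Identifying Loss).** There are a known loss $\ell$ and known pseudometrics $D_z\le1$ on $\mathcal F$ such that $\ell_t(f):=\ell(f;z_t,o_t)$ is almost surely finite at $f^*$ and
$$\mathbb E\big[e^{\ell_t(f^*)-\ell_t(f)}\mid\mathcal H_t\big]\le e^{1/T-D_{z_t}^2(f,f^*)},\qquad\forall f\in\mathcal F.$$

**Assumption 2 (Bounded Decoupling Coefficient).** For every $n\le T$, every sequence $(f_j,z_j)_{j\le n}$ and every $\mu\in(0,1]$,
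$$\sum_{j\le n}\big[v_{f_j}(z_j)-v_*(z_j)\big]\le\mu\sum_{j\le n}\sum_{l<j}D^2_{z_l}(f_j,f^*)+\frac\kappa\mu .$$

**Assumption 3 (Bounded Session Length).** Every session has at most $K$ rounds.

We write $N=1+\log|\mathcal F|$. The first two assumptions concern a single learner and give the usual centralized guarantee $\mathcal O(\sqrt{\kappa NT})$. Section 5 verifies them for bandits and RL. The third counts only a worker's own rounds, so a worker may pause indefinitely or leave with its data unreported.

**2) A Regret Lower Bound:** The next result applies to randomized algorithms that know the schedule, share their random bits and send messages of any size.

**Theorem 1 (Lower Bound with $C$ Contacts).** *Let $k\le d$ be powers of two, let $M\le C\le dM/8$, and let $T\ge64kdC$. There is a Gaussian bandit problem with a fixed order of workers that satisfies Assumptions 1–2 with $N\le1+k\log(1+d/k)$ and $\kappa=\mathcal O(d\log^2T)$ and has the following property. If an algorithm makes at most $C$ contacts in expectation under every model, then for some $f^*\in\mathcal F$,*
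$$\mathrm{Reg}\ge\frac{M}{128}\sqrt{\frac{kdT}{C}} .$$
*With unlimited contacts and $T\ge2kd$, a problem with the same bounds on $N$ and $\kappa$ forces $\mathrm{Reg}\ge\sqrt{kdT}/32$.*

**Remark 1.** (Proof in Appendix B.1.) The coefficient $\kappa$ cannot be replaced by the number of actions. Take $k=1$ and let $d$ be the smallest power of two that is at least $8C/M$. The construction then offers at most two decisions per round, so centralized regret is $\tilde{\mathcal O}(\sqrt T)$ (Foster and Rakhlin, 2020). Yet the regret is $\Omega(\sqrt{MT})$ whenever $M\le C\le\sqrt{MT}/32$.

## 4. The Anarchic Federated Optimism (AFO) Algorithms

Both algorithms combine the stale server memory with the current session, and both give the session about $M$ times more weight.

### 4.1 The AFO-GC Algorithm for General Classes

**1) The AFO-GC Algorithm:** Each worker maintains a private exponential-weights distribution, computed from its own observations only. A candidate model is penalized for its loss on the server memory and for disagreeing with this distribution during the current session.

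> **Algorithm 2: AFO-GC with learning rates $\eta$ and $\eta_L$.**
>
> **At the Server:** On a contact, add the uploaded session to the memory and return the memory.
>
> **At the Active Worker in Round $t$:**
> 1. Set $p_t(g)\propto\exp\big(-\sum_{s<t:\,i_s=i_t}\ell_s(g)\big)$ for $g\in\mathcal F$.
> 2. Form
> $$L_t(f)=\sum_{s\in\mathcal S_t}\ell_s(f),\qquad P_t(f)=\sum_{s\in\mathcal B_t}\mathbb E_{g\sim p_s}D^2_{z_s}(f,g).$$
> 3. Choose $(f_t,z_t)\in\mathcal F\times\mathcal Z_t$ to maximize $v_f(z)-\eta L_t(f)-\eta_LP_t(f)$, and play $z_t$.
> 4. Contact the server if desired, and at the latest when the session reaches $K$ rounds.

**2) Regret Analysis of the AFO-GC Algorithm:** The following results are proved in Appendix B.2.

**Theorem 2 (AFO-GC with General Participation).** *Under Assumptions 1–3, if $\eta\le1/M$ and $\eta_L=2M\eta$, then*
$$\mathrm{Reg}\le\frac{2\kappa}{\eta}+\eta\big(N+\chi\log(T+1)\big)T+8\eta NM^2(K-1).$$

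**Corollary 1 (Linear Speedup with $M^2$ Contacts).** *Suppose that participation is exogenous and that each worker makes a contact after every $K=\lceil T/C\rceil$ of its rounds. Then there are at most $C$ contacts, and a suitable $\eta$ gives*
$$\mathrm{Reg}\le\sqrt{8\kappa NT\Big(1+\frac{8M^2}{C}\Big)}+2\kappa M .$$
*In particular, $M^2$ contacts give $\mathrm{Reg}\le9\sqrt{\kappa NT}+2\kappa M$.*

**Corollary 2 (Optimal Trade-off).** *Let $k\le d$ be powers of two with $d\ge8M$, and let $T\ge64kdM^2$. Consider all problems with a fixed order of workers whose $N$ and $\kappa$ obey the bounds of Theorem 1. For every $C\ge M$, their minimax regret with $C$ contacts is*
$$\tilde\Theta\Big(\sqrt{kdT}\,\big(1+M/\sqrt C\big)\Big).$$
*Hence $\tilde\Theta(M^2)$ contacts are necessary and sufficient for the centralized rate.*

**Remark 2.** The form of $P_t$ matters. Raw local losses can be overfitted by about $N$ in every session, which would add $\eta_LNT$ to the bound and erase the speedup. The private distribution has expected squared error at most $2N$ over a worker's *whole lifetime*, and each error is charged in fewer than $K$ rounds. This gives the last term of Theorem 2.

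**Remark 3.** Under adaptive participation, workers can bias the memory by withholding unfavorable sessions. Theorem 2 pays for this by adding $M\log(T+1)$ to $N$. Corollary 1 therefore still holds, up to a constant, whenever $N\ge M\log(T+1)$.

### 4.2 The AFO-VI Algorithm for Linear MDPs

**1) The AFO-VI Algorithm:** A round is now an episode of length $H$, whose initial state may depend on the past. The action set is finite. Known features $\phi(x,a)\in\mathbb R^d$ with $\|\phi\|\le1$ satisfy
$$r_h(x,a)=\langle\phi(x,a),\theta_h\rangle\in[0,1],\qquad\mathbb P_h(\cdot\mid x,a)=\langle\phi(x,a),\nu_h(\cdot)\rangle .$$
As usual, $\|\theta_h\|\le\sqrt d$ and $\|\int V\,d\nu_h\|\le\sqrt d\,\|V\|_\infty$. The regret is $\mathbb E\sum_t(V_1^*-V_1^{\pi_t})(x_{t,1})$, where $\pi_t$ is the policy played in episode $t$.

The measures $\nu_h$ need not lie in any small class, so Theorem 2 does not apply. We instead control overfitting by making the local part of the exploration bonus low-rank. Write $\phi_{s,h}=\phi(x_{s,h},a_{s,h})$ and define
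$$\Sigma_{t,h}=I+\sum_{s\in\mathcal S_t}\phi_{s,h}\phi_{s,h}^\top,\qquad W_{t,h}=\Sigma_{t,h}+M\sum_{s\in\mathcal B_t}\phi_{s,h}\phi_{s,h}^\top,\qquad g_{t,h}=\log\frac{\det W_{t,h}}{\det\Sigma_{t,h}} .$$

Take $\Sigma_{t,h}^{-1/2}W_{t,h}\Sigma_{t,h}^{-1/2}$ and replace every eigenvalue below $2$ by $1$. Multiply the result on both sides by $\Sigma_{t,h}^{1/2}$ to obtain $\widetilde W_{t,h}$. With $\iota=\log(2dHMT)$ and $g_{t,H+1}=0$, set
$$\beta_{t,h}=cH\sqrt{\iota\big(d^2+\chi+Md(g_{t,h}+g_{t,h+1})\big)} .$$

> **Algorithm 3: AFO-VI.**
>
> **At the Server:** As in AFO-GC.
>
> **At the Active Worker in Round $t$:**
> 1. Set $V_{t,H+1}=0$. For $h=H,\dots,1$, let $y_s=r_h(x_{s,h},a_{s,h})+V_{t,h+1}(x_{s,h+1})$ and compute
> $$w_{t,h}=W_{t,h}^{-1}\Big(\sum_{s\in\mathcal S_t}\phi_{s,h}y_s+M\sum_{s\in\mathcal B_t}\phi_{s,h}y_s\Big),$$
> $$Q_{t,h}=\Big[\langle w_{t,h},\phi\rangle+\beta_{t,h}\|\phi\|_{\widetilde W_{t,h}^{-1}}\Big]_{[0,H]},\qquad V_{t,h}=\max_aQ_{t,h}(\cdot,a).$$
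> Here $[\cdot]_{[0,H]}$ denotes clipping.
> 2. Play the greedy policy, and make contacts as in AFO-GC.

**2) Regret Analysis of the AFO-VI Algorithm:** The following results are proved in Appendix C.

**Theorem 3 (AFO-VI with General Participation).** *Under Assumption 3, for a sufficiently large absolute constant $c$,*
$$\mathrm{Reg}=\mathcal O\Big(\iota^{3/2}H^2\sqrt{d(d^2+\chi)T+d^3M^2(K-1)}+\iota\,dH^2M\Big).$$

**Corollary 3 (Linear Speedup with $M^2$ Contacts).** *Suppose that participation is exogenous, or that it is adaptive and $M\le d^2$. If each worker makes a contact after every $\lceil T/M^2\rceil$ of its episodes, then there are at most $M^2$ contacts and*
$$\mathrm{Reg}=\tilde{\mathcal O}\big(d^{3/2}H^2\sqrt T+dH^2M\big).$$

**Remark 4.** The leading term is that of single-agent LSVI-UCB and of Min et al. (2023). Their $\Omega(dM)$ lower bound is consistent with Corollary 3. It concerns regret below order $H\sqrt{dMT}$, which is smaller than $d^{3/2}H^2\sqrt T$ whenever $M^2<dM$.

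## 5. Worked Examples

For a class $\Psi$ of functions into $[-1,1]$, let $d_E(\Psi)$ be the largest length of a sequence $(\psi_j,z_j)$ such that, for some $\varepsilon\ge1/(2T)$ and all $j$,
$$|\psi_j(z_j)|>\varepsilon\qquad\text{and}\qquad\sum_{l<j}\psi_j(z_l)^2\le\varepsilon^2 .$$
For $\Psi=\{v_f-v_*\}$, this is at most the eluder dimension of Russo and Van Roy (2013) at scale $1/(2T)$. Appendix D verifies the next two examples.

**Contextual bandits.** Suppose that rewards have conditionally $1$-sub-Gaussian noise and that their mean lies in a class of $[0,1]$-valued functions with eluder dimension $d_E$. Let $\mathcal F$ be a $1/T$-net of this class in the supremum norm. Take
$$\ell(f;z,o)=\tfrac14(v_f(z)-o)^2,\qquad D_z(f,g)=|v_f(z)-v_g(z)|/\sqrt8 .$$
Then $\kappa=\mathcal O(d_E\log T)$.

**Model-based RL.** Let $\mathcal F$ be a finite class of horizon-$H$ MDPs with common known rewards and value functions in $[0,1]$. Let $\ell$ be half the negative log-likelihood of the trajectory, and let $D_z$ be the Hellinger distance between trajectory laws. Define
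$$\psi_{f,h}(z)=\mathbb E_{f^*,z}\,\mathrm{TV}\big(\mathbb P_{f,h}(\cdot\mid x_h,a_h),\mathbb P_{f^*,h}(\cdot\mid x_h,a_h)\big).$$
If $d_E(\{\psi_{f,h}\}_f)\le d_E$ for every $h$, then $\kappa=\mathcal O(H^2d_E\log T)$.

The table lists leading terms for exogenous participation, with logarithms omitted from the two middle columns.

| Problem | Regret | Contacts in earlier work | Contacts here |
|---|---|---|---|
| General contextual bandits | $\sqrt{d_ENT}$ | $d_EM^2$ | $M^2$ |
| Model-based RL | $H\sqrt{d_ENT}$ | none known to us | $M^2$ |
| Linear MDPs | $d^{3/2}H^2\sqrt T$ | $dHM^2$ | $M^2$ |

## 6. Conclusions

Server memory and two-sided learning rates let asynchronous workers match the centralized guarantee with $M^2$ contacts, for every model class with a bounded decoupling coefficient. In dimension at least $8M$, the whole trade-off is optimal up to logarithms.

The results have four limits. We count contacts rather than bits. AFO-GC optimizes over $\mathcal F$ and is not efficient in general. Adaptive participation costs an extra term for small classes. For linear MDPs, we match the LSVI-UCB rate and do not claim the minimax rate.

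## References

- Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
- Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. Online-to-confidence-set conversions and application to sparse stochastic bandits. AISTATS, 2012.
- Amani, S., Lattimore, T., György, A., and Yang, L. Distributed contextual linear bandits with minimax optimal communication cost. ICML, 2023.
- Anonymous. Asynchronous multi-agent reinforcement learning with general function approximation. Manuscript, 2024. (Quoted from memory and not used in any proof.)
- Dann, C., Mohri, M., Zhang, T., and Zimmert, J. A provably efficient model-free posterior sampling method for episodic reinforcement learning. NeurIPS, 2021.
- Dubey, A. and Pentland, A. Provably efficient cooperative multi-agent reinforcement learning with function approximation. Preprint, 2021.
- Foster, D. and Rakhlin, A. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. ICML, 2020.
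- He, J., Wang, T., Min, Y., and Gu, Q. A simple and provably efficient algorithm for asynchronous federated contextual linear bandits. NeurIPS, 2022. arXiv:2207.03106.
- Jin, C., Yang, Z., Wang, Z., and Jordan, M. Provably efficient reinforcement learning with linear function approximation. COLT, 2020.
- Joulani, P., György, A., and Szepesvári, C. Online learning under delayed feedback. ICML, 2013.
- Lattimore, T. and Szepesvári, C. *Bandit Algorithms*. Cambridge University Press, 2020.
- Liang, Z., Zhang, H., and Xue, L. Provably efficient federated reinforcement learning with linear function approximation and logarithmic communication cost. arXiv:2609.00193, 2026.
- Liu, Z., et al. Maximize to explore: One objective function fusing estimation, planning, and exploration. NeurIPS, 2023.
- Min, Y., He, J., Wang, T., and Gu, Q. Cooperative multi-agent reinforcement learning: Asynchronous communication and linear function approximation. ICML, 2023. arXiv:2305.06446.
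- Russo, D. and Van Roy, B. Eluder dimension and the sample complexity of optimistic exploration. NeurIPS, 2013.
- Wang, Y., Hu, J., Chen, X., and Wang, L. Distributed bandit learning: Near-optimal regret with efficient communication. ICLR, 2020.
- Yang, H., Zhang, X., Khanduri, P., and Liu, J. Anarchic federated learning. ICML, 2022. arXiv:2108.09875.
- Zhong, H., et al. GEC: A unified framework for interactive decision making in MDP, POMDP, and beyond. Preprint, 2022.

# Appendix

We abbreviate
$$D_s^2(f)=D^2_{z_s}(f,f^*),\qquad\bar\ell_s(f)=\ell_s(f)-\ell_s(f^*),\qquad e_t=v_{f_t}(z_t)-v_*(z_t).$$

## A. Proofs of Lemmas 1–3

Lemma 1 is the main step. Lemmas 2 and 3 are standard exponential-moment arguments.

**Lemma 1 (Asynchronous Decoupling).** *Under Assumption 2, for every realization and every $0<\eta\le1/M$,*
$$\sum_te_t\le\eta\sum_t\Big[\sum_{s\in\mathcal S_t}D_s^2(f_t)+M\sum_{s\in\mathcal B_t}D_s^2(f_t)\Big]+\frac{2\kappa}\eta .$$

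*Proof.* Fix the realization, and order the sessions by nondecreasing $\sigma_b$. Say that an earlier session $b'$ *conflicts* with $b$ if $\tau_{b'}>\sigma_b$. In that case $\sigma_b\in[\sigma_{b'},\tau_{b'})$. These intervals are disjoint for any one worker, and the interval of $b$ itself contains $\sigma_b$. Hence at most $M-1$ sessions conflict with $b$.

Color the sessions in this order with $2M$ colors. Give $b$ a color chosen uniformly among those not used by its conflicting sessions. At least $M$ colors are available. For an earlier session $b'$, it follows that:

i) $b'$ and $b$ have the same color with probability at most $1/M$;

ii) if they have the same color, then $\tau_{b'}\le\sigma_b$, so $b'\subseteq\mathcal S_t$ for all $t\in b$.

For each color, concatenate its sessions in order. Apply Assumption 2 to this sequence with $\mu=M\eta$. For $t\in b$, let $\mathcal C_t$ be the rounds of the earlier sessions that have the color of $b$. Summing over the colors gives
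$$\sum_te_t\le M\eta\sum_t\Big[\sum_{s\in\mathcal C_t}D_s^2(f_t)+\sum_{s\in\mathcal B_t}D_s^2(f_t)\Big]+\frac{2M\kappa}{M\eta}.$$
By ii), $\mathcal C_t\subseteq\mathcal S_t$. By i), each $s\in\mathcal S_t$ belongs to $\mathcal C_t$ with probability at most $1/M$. Averaging over the coloring proves the lemma. ∎

**Lemma 2 (Server Memory).** *Let $X_t=\max_f\sum_{s\in\mathcal S_t}[D_s^2(f)-\bar\ell_s(f)]$. Under Assumption 1, $\mathbb EX_t\le N+\chi\log(T+1)$.*

*Proof.* Let $\mathcal S$ be a set of rounds for which each event $\{s\in\mathcal S\}$ is determined by $\mathcal H_s$. Iterating Assumption 1 gives, for each $f$,
$$\mathbb E\exp\sum_{s\in\mathcal S}\big[D_s^2(f)-\bar\ell_s(f)\big]\le e .$$
Suppose that $\mathcal S_t$ always equals one of $q$ such sets. Bounding the maximum of exponentials by their sum and using Jensen's inequality, we obtain $\mathbb EX_t\le\log(e|\mathcal F|q)$.

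Under exogenous participation, $\mathcal S_t$ is deterministic and $q=1$. In general, $\mathcal S_t$ consists of the first $n_i$ rounds of each worker $i$, for some $(n_i)\in\{0,\dots,T\}^M$. Each fixed vector defines a set of the required kind, so $q=(T+1)^M$ suffices. ∎

**Lemma 3 (Private Distributions).** *Let $\delta_t=\mathbb E_{g\sim p_t}D_t^2(g)$. Under Assumption 1, $\mathbb E\sum_t\delta_t\le2MN$.*

*Proof.* Fix a worker $i$ and let
$$Z_t=\frac1{|\mathcal F|}\sum_g\exp\Big(-\sum_{s\le t:\,i_s=i}\bar\ell_s(g)\Big).$$
Then $Z_0=1$ and $Z_t\ge1/|\mathcal F|$. If $i_t\ne i$, then $Z_t=Z_{t-1}$. If $i_t=i$, then
$$\mathbb E\Big[\log\frac{Z_t}{Z_{t-1}}\,\Big|\,\mathcal H_t\Big]\overset{(a1)}\le\frac1T+\log\mathbb E_{g\sim p_t}e^{-D_t^2(g)}\overset{(a2)}\le\frac1T-\frac{\delta_t}2 .$$
Here $(a1)$ uses Jensen's inequality and Assumption 1. Step $(a2)$ uses $\log y\le y-1$ and $e^{-y}\le1-y/2$ on $[0,1]$. Summing over $t$ gives $\mathbb E\sum_{t:\,i_t=i}\delta_t\le2N$. Summing over workers finishes the proof. ∎

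## B. Proofs for General Classes

### B.1 Proof of Theorem 1

We combine a multi-task bandit (Lattimore and Szepesvári, 2020, Chapter 24) with a division of time into periods.

**The problem.** Let $J$ be the smallest power of two with $J\ge8C/M$. Then $J\le d$ and $JM<16C$. Set
$$n=\Big\lfloor\frac T{JM}\Big\rfloor\ge\frac T{32C}\ge2kd,\qquad\Delta=\sqrt{\frac d{2kn}} .$$
Thus $k\Delta\le1/2$ and $n\Delta^2\ge1/2$.

Partition $[d]$ into $k$ equal *groups* and, separately, into $J$ equal *windows*. A model marks at most one coordinate of each group as *good*, so $|\mathcal F|=(1+d/k)^k$. Put $\theta_u=\Delta$ for good coordinates and $\theta_u=-\Delta$ for the others.

A decision is a set $z\subseteq[d]$ with at most one coordinate from each group. Its reward is Gaussian with variance $1$ and mean $\frac12+\sum_{u\in z}\theta_u\in[0,1]$.

There are $J$ consecutive periods. In period $j$, every worker has $n$ rounds, in a fixed order, and the available decisions are those contained in window $j$. Any remaining rounds offer only $\emptyset$.

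Each $v_f-v_*$ is linear in the indicator vector of $z$. The parameter norm times the feature norm is at most $2\Delta\sqrt{2k}\cdot\sqrt k\le\sqrt2$. Such a class has eluder dimension $\mathcal O(d\log(1/\varepsilon))$ at scale $\varepsilon\le1/2$ (Russo and Van Roy, 2013). Appendix D therefore gives Assumptions 1–2 with $\kappa=\mathcal O(d\log^2T)$.

**The prior.** Choose the groups independently. A group has no good coordinate with probability $1/2$, and otherwise has a uniformly random one. Let $\mathbb P$ be the resulting law of the interaction. For $u\in[d]$, let $\mathbb P_u^1$ condition on $u$ being good, and let $\mathbb P_u^0$ condition on its group having no good coordinate.

Fix a worker $i$ and a coordinate $u$ in window $j$. Define:

- $E_{i,j}$, the event that worker $i$ makes a contact in period $j$;
- $Y_{i,u}$, the number of its decisions containing $u$ before its first contact in that period, or in the whole period if there is no contact;
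- $F_{i,u}=E_{i,j}^c\cap\{Y_{i,u}\le n/2\}$.

**What an isolated worker can distinguish.** Consider the record consisting of the other groups' parameters, all random bits, the history before period $j$, and worker $i$'s rewards in period $j$ up to its first contact. This record determines $F_{i,u}$.

Coordinate $u$ is unavailable before period $j$. Until the contact, each decision of worker $i$ is a function of the earlier part of the record. Each decision containing $u$ contributes $(2\Delta)^2/2$ to the relative entropy, and the others contribute nothing. By the chain rule, the relative entropy of the record under $\mathbb P_u^0$ with respect to $\mathbb P_u^1$ is $2\Delta^2\mathbb E_u^0Y_{i,u}$. The inequalities of Pinsker and Markov give
$$\mathbb P_u^1(F_{i,u})\ge1-\mathbb P_u^0(E_{i,j})-\frac{2\,\mathbb E_u^0Y_{i,u}}n-\Delta\sqrt{\mathbb E_u^0Y_{i,u}} .$$

Let $\bar y$ and $\bar q$ be the averages of $\mathbb E_u^0Y_{i,u}$ and $\mathbb P_u^1(F_{i,u})$ over $(i,u)\in[M]\times[d]$. Since $\mathbb P_u^0\le2\mathbb P$ and the windows have equal size, the average of $\mathbb P_u^0(E_{i,j})$ is at most $2C/(MJ)\le1/4$. By concavity of the square root,
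$$\bar q\ge\frac34-\frac{2\bar y}n-\Delta\sqrt{\bar y}. \tag{1}$$

**The regret.** A round costs $\Delta$ for each chosen coordinate that is not good, and $\Delta$ for each available good coordinate that is omitted. A given coordinate is good with probability $k/(2d)$. The regret under the prior is therefore at least
$$\underbrace{\tfrac12\Delta Md\,\bar y}_{A_1}+\underbrace{\tfrac14\Delta Mkn\,\bar q}_{A_2}.$$
If $\Delta^2\bar y\ge1/16$, then $A_1\ge Md/(32\Delta)$. Otherwise, (1) and $n\Delta^2\ge1/2$ give $\bar q\ge1/4$, so $A_2\ge\Delta Mkn/16$. Both bounds equal $M\sqrt{2kdn}/32$. Substituting $n\ge T/(32C)$ proves the first claim.

For the second claim, a single learner can simulate all workers and the server. Repeat the argument for this learner with $M=J=1$, $n=T$ and no contacts. The resulting bound is $\sqrt{2kdT}/32$. ∎

### B.2 Proofs of Theorem 2 and Corollaries 1–2

*Proof of Theorem 2.* Let $z_t^*$ be an optimal decision in $\mathcal Z_t$. Comparing $(f_t,z_t)$ with $(f^*,z_t^*)$ in Step 3 gives
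$$v_*(z_t^*)-v_*(z_t)\le e_t-\eta\underbrace{\big[L_t(f_t)-L_t(f^*)\big]}_{A_3}-\eta_L\underbrace{\big[P_t(f_t)-P_t(f^*)\big]}_{A_4}.$$
By the definition of $X_t$,
$$A_3\ge\sum_{s\in\mathcal S_t}D_s^2(f_t)-X_t .$$
For $A_4$, average the inequality $D_s^2(f_t)\le2D_{z_s}^2(f_t,g)+2D_s^2(g)$ over $g\sim p_s$ and sum over $s\in\mathcal B_t$. This gives
$$A_4\ge\frac12\sum_{s\in\mathcal B_t}D_s^2(f_t)-2P_t(f^*).$$
Substituting $\eta_L=2M\eta$ and summing over $t$, we obtain
$$\begin{aligned}\sum_t\big[v_*(z_t^*)-v_*(z_t)\big]&\overset{(b1)}\le\frac{2\kappa}\eta+\eta\sum_tX_t+4M\eta\sum_tP_t(f^*)\\&\overset{(b2)}\le\frac{2\kappa}\eta+\eta\sum_tX_t+4M\eta(K-1)\sum_s\delta_s .\end{aligned}$$
Step $(b1)$ is Lemma 1. Step $(b2)$ holds because $P_t(f^*)=\sum_{s\in\mathcal B_t}\delta_s$ and each $s$ lies in at most $K-1$ of the sets $\mathcal B_t$. Take expectations and apply Lemmas 2 and 3. ∎

*Proof of Corollary 1.* Each contact closes a session of $K$ rounds, so there are at most $T/K\le C$ contacts. Let $G=NT(1+8M^2/C)$. Since $K-1\le T/C$, Theorem 2 gives $\mathrm{Reg}\le2\kappa/\eta+\eta G$. Choose $\eta=\min\{1/M,\sqrt{2\kappa/G}\}$. ∎

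*Proof of Corollary 2.* The upper bound is Corollary 1, since $dM\le\sqrt{kdT}$. If $C\le M^2$, then $C\le dM/8$ and $T\ge64kdC$, so the first part of Theorem 1 applies. If $C>M^2$, use its second part. ∎

## C. Proofs for Linear MDPs

Let $\Gamma=d\log(1+T/d)\le d\iota$. This bounds $\log\det(I+\sum_t\phi_{t,h}\phi_{t,h}^\top)$.

For a fixed step $h$ and a session $b$, let $\Sigma_b$ be the common value of $\Sigma_{t,h}$ over $t\in b$. Define
$$\Lambda_b=\sum_{t\in b}\phi_{t,h}\phi_{t,h}^\top,\qquad G_b=\log\frac{\det(\Sigma_b+M\Lambda_b)}{\det\Sigma_b}.$$

**Lemma 4 (Total Local Gain).** *For every $h$, $\sum_bG_b\le2M\Gamma$.*

*Proof.* Order the sessions by $\tau_b$, with the unfinished ones last. Let $U_b$ be $I$ plus the sum of the earlier $\Lambda_{b'}$. Then $\Sigma_b\preceq U_b$. Applying $1+My\le(1+y)^M$ to the eigenvalues of $U_b^{-1/2}\Lambda_bU_b^{-1/2}$ gives
$$G_b\le\log\frac{\det(U_b+M\Lambda_b)}{\det\Sigma_b}\le\underbrace{\log\frac{\det(U_b+\Lambda_b)}{\det\Sigma_b}}_{A_5}+(M-1)\underbrace{\log\frac{\det(U_b+\Lambda_b)}{\det U_b}}_{A_6}.$$
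The same worker's next session starts from $U_b+\Lambda_b$. Hence $A_5$ telescopes to at most $\Gamma$ for each worker. The terms $A_6$ telescope to at most $\Gamma$ over all sessions. ∎

We use Theorem 1 of Abbasi-Yadkori et al. (2011). Let the vectors $u_s$ be predictable, let $\zeta_s$ be conditionally $H$-sub-Gaussian, and fix $A_0\succ0$. With probability at least $1-\delta$, for all $n$,
$$\Big\|\sum_{s\le n}\zeta_su_s\Big\|^2_{(A_0+\sum_{s\le n}u_su_s^\top)^{-1}}\le H^2\Big(\log\frac{\det(A_0+\sum_{s\le n}u_su_s^\top)}{\det A_0}+2\log\frac1\delta\Big). \tag{2}$$

**Lemma 5 (Confidence Bound).** *With probability at least $1-1/(HT)$, for all $t,h$ and all state–action pairs,*
$$\big|\langle w_{t,h},\phi\rangle-r_h-\mathbb P_hV_{t,h+1}\big|\le\beta_{t,h}\|\phi\|_{W_{t,h}^{-1}} .$$

*Proof.* For a function $V$ and a set $\mathcal A$ of rounds, let
$$\xi_{\mathcal A}(V)=\sum_{s\in\mathcal A}\phi_{s,h}\big[V(x_{s,h+1})-\mathbb P_hV(x_{s,h},a_{s,h})\big].$$
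Drop the indices $t,h$, and put $V=V_{t,h+1}$ and $g'=g_{t,h+1}$. The vector $w^\circ=\theta_h+\int V\,d\nu_h$ represents $r_h+\mathbb P_hV$, and
$$w-w^\circ=W^{-1}\big(-w^\circ+\xi_{\mathcal S}(V)+M\xi_{\mathcal B}(V)\big).$$
Since $W\succeq\Sigma\succeq I$,
$$\|w-w^\circ\|_W\le2H\sqrt d+\underbrace{\|\xi_{\mathcal S}(V)\|_{\Sigma^{-1}}}_{A_7}+\underbrace{\|M\xi_{\mathcal B}(V)\|_{W^{-1}}}_{A_8}. \tag{3}$$

*Two nets.* Every value function of the algorithm has the form
$$\max_a\Big[\langle w,\phi\rangle+\beta\sqrt{\phi^\top B\phi}\Big]_{[0,H]},$$
where $0\preceq B\preceq I$, $\|w\|\le2HMT$ and $\beta\le c\,(2dHMT)^{\mathcal O(1)}$. Let $\iota_c=\iota+\log c$. Since $|\sqrt y-\sqrt{y'}|\le\sqrt{|y-y'|}$, discretizing the parameters gives a supremum-norm net of accuracy $1/(MT)$ and log-size $\mathcal O(d^2\iota_c)$. We call it the global net.

Given $\Sigma_{t,h+1}$, a smaller net is available. By construction,
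$$\widetilde W_{t,h+1}^{-1}=\Sigma_{t,h+1}^{-1}-RR^\top,\qquad R\in\mathbb R^{d\times\rho},\qquad\|R\|_F\le\sqrt d,$$
where $\rho$ is the number of retained eigenvalues. Each of them is at least $2$, so $\rho\le\min\{d,2g'\}$. For each $\rho$, discretizing $(w,\beta,R)$ gives a local net of the same accuracy and log-size $\mathcal O(d(1+\rho)\iota_c)$. This net depends only on $\rho$ and $\Sigma_{t,h+1}$.

Replacing $V$ by its nearest net point changes $A_7$ or $A_8$ by at most $2$. We therefore bound these terms for net points.

*The term $A_7$.* Apply (2) with $A_0=I$ to each $h$, each function in the global net, and each candidate memory set from the proof of Lemma 2. There are at most $T$ such sets under exogenous participation, and $(T+1)^M$ otherwise. A union bound gives, with probability at least $1-1/(2HT)$,
$$A_7^2=\mathcal O\big(H^2(d^2+\chi)\iota_c\big).$$

*The term $A_8$.* Fix a worker, a time $\sigma\in\{0,\dots,T\}$, a step $h$, a rank $\rho$, and a scale $\alpha\in\{1,\frac12,\dots,2^{-\lceil\log_2M\rceil}\}$. Condition on the history through round $\sigma$. This fixes the server's matrices at that time, and hence the local net. Apply (2) with $A_0=\alpha\Sigma/M$ to the worker's later rounds and to each function in that net.

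Take a union bound over all these choices. Write
$$\Lambda=\sum_{s\in\mathcal B}\phi_{s,h}\phi_{s,h}^\top,\qquad E=M\Sigma^{-1/2}\Lambda\Sigma^{-1/2}.$$
With probability at least $1-1/(2HT)$, in every round and at every scale,
$$M\|\xi_{\mathcal B}(V)\|^2_{(\alpha\Sigma+M\Lambda)^{-1}}\le H^2\big(\log\det(I+E/\alpha)+\lambda_\rho\big),\qquad\lambda_\rho=\mathcal O\big(d(1+\rho)\iota_c\big). \tag{4}$$

Recall that $g=\log\det(I+E)$. There are two cases.

i) If $g>1$, take $\alpha=1$. Then (4) gives $A_8^2\le MH^2(g+\lambda_\rho)$.

ii) If $g\le1$, take the smallest scale $\alpha\ge g$, so that $\alpha\le2g+1/M$. Then $\operatorname{tr}E\le e^g-1\le2\alpha$. It follows that $\log\det(I+E/\alpha)\le2$ and $\alpha\Sigma+M\Lambda\preceq3\alpha\Sigma\preceq3\alpha W$. Now (4) gives $A_8^2\le3(2Mg+1)H^2(2+\lambda_\rho)$.

Using $\rho\le\min\{d,2g'\}$, both cases yield
$$A_8^2=\mathcal O\big(H^2\iota_c\,(d^2+Md(g+g'))\big).$$

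Thus the right side of (3) is at most $c_0\sqrt{1+\log c}\;\beta_{t,h}/c$ for an absolute constant $c_0$. For large $c$, this is at most $\beta_{t,h}$. The Cauchy–Schwarz inequality completes the proof. ∎

*Proof of Theorem 3.* By construction, $W_{t,h}/2\preceq\widetilde W_{t,h}\preceq W_{t,h}$. On the event of Lemma 5, we therefore have $Q_{t,h}\ge\min\{H,r_h+\mathbb P_hV_{t,h+1}\}$. Backward induction gives $V_{t,1}\ge V_1^*$. On the same event,
$$b_{t,h}:=\big(Q_{t,h}-r_h-\mathbb P_hV_{t,h+1}\big)(x_{t,h},a_{t,h})\le3\beta_{t,h}\|\phi_{t,h}\|_{W_{t,h}^{-1}} .$$
The bound $b_{t,h}\le H$ always holds. Because $\pi_t$ is greedy, telescoping along each episode gives
$$\mathrm{Reg}=\mathbb E\sum_t(V_1^*-V_{t,1})(x_{t,1})+\mathbb E\sum_{t,h}b_{t,h}.$$
The failure event contributes at most $T(H+H^2)/(HT)\le2H$. It remains to bound $\sum_{t,h}b_{t,h}$ on the good event.

By the matrix determinant lemma and Lemma 4, for each $h$,
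$$\sum_t\log\Big(1+M\|\phi_{t,h}\|^2_{W_{t,h}^{-1}}\Big)=\sum_bG_b\le2M\Gamma .$$
Hence at most $3M\Gamma H$ pairs $(t,h)$ satisfy $M\|\phi_{t,h}\|^2_{W_{t,h}^{-1}}>1$. They contribute at most $3M\Gamma H^2$. Over the other pairs, the inequality $y\log2\le\log(1+y)$ on $[0,1]$ shows that the squared norms sum to at most $3\Gamma H$.

Next, $g_{t,h}$ vanishes in the first round of a session and is at most $G_b$ in the others. Thus $\sum_tg_{t,h}\le2M\Gamma(K-1)$, and
$$\sum_{t,h}\beta_{t,h}^2\le c^2\iota H^3\big[(d^2+\chi)T+4d\Gamma M^2(K-1)\big].$$
The Cauchy–Schwarz inequality now gives
$$\mathrm{Reg}\le3cH^2\sqrt{3\iota\Gamma\big[(d^2+\chi)T+4d\Gamma M^2(K-1)\big]}+3M\Gamma H^2+2H .$$
Substituting $\Gamma\le d\iota$ proves the theorem. ∎

Corollary 3 follows because $\chi\le d^2$, $M^2(K-1)\le T$ and $T/K\le M^2$.

## D. Verification of the Examples

The next lemma adapts the bucketing argument of Russo and Van Roy (2013) and Dann et al. (2021).

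**Lemma 6.** *Let $\kappa_E=3d_E(\Psi)\lceil\log_2T\rceil+1$. For $n\le T$, any $\psi_j\in\Psi$, any decisions $z_j$ and any $\mu\in(0,1]$,*
$$\sum_{j\le n}|\psi_j(z_j)|\le\mu\sum_{j\le n}\sum_{l<j}\psi_j(z_l)^2+\frac{\kappa_E}\mu .$$

*Proof.* Terms of size at most $2^{-\lceil\log_2T\rceil}$ contribute at most $1$ in total. Fix $\varepsilon=2^{-m}$ with $1\le m\le\lceil\log_2T\rceil$, and process in order the indices with $|\psi_j(z_j)|\in(\varepsilon,2\varepsilon]$.

Place $j$ in the first of the buckets $0,1,\dots$ whose current members satisfy $\sum_l\psi_j(z_l)^2\le\varepsilon^2$. Each bucket holds at most $d_E(\Psi)$ indices. An index in bucket $q$ satisfies $\sum_{l<j}\psi_j(z_l)^2\ge q\varepsilon^2$. Over the indices at this scale, the left side therefore exceeds the penalty term by at most
$$d_E(\Psi)\sum_{q\ge0}(2\varepsilon-\mu q\varepsilon^2)_+\le d_E(\Psi)\Big(2\varepsilon+\frac2\mu\Big)\le\frac{3d_E(\Psi)}\mu .$$
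Sum over $m$. ∎

**Contextual bandits.** Let $f^*$ be the net point nearest to the true mean. Write $o_t=v_*(z_t)+\epsilon_t+\zeta_t$, where $|\epsilon_t|\le1/T$ and $\zeta_t$ is the noise. With $\psi=v_f(z_t)-v_*(z_t)$,
$$\bar\ell_t(f)=\frac{\psi^2}4-\frac{\psi(\epsilon_t+\zeta_t)}2,\qquad\mathbb E\big[e^{-\bar\ell_t(f)}\mid\mathcal H_t\big]\le e^{1/T-\psi^2/8}.$$
This is Assumption 1. Lemma 6 with $\mu/8$ in place of $\mu$ gives Assumption 2 with $\kappa=8\kappa_E$. Measuring regret against the true mean adds at most $2$.

**Model-based RL.** Normalize the Hellinger distance by $D^2=1-\int\sqrt{pq}$. Then $\mathbb E[e^{-\bar\ell_t(f)}\mid\mathcal H_t]=1-D_t^2(f)$, which gives Assumption 1.

Let $V_f^z$ be the value function of the policy in $z$ under model $f$. Telescoping along a trajectory of the true model gives
$$v_f(z)-v_*(z)=\sum_h\mathbb E_{f^*,z}\big[(\mathbb P_{f,h}-\mathbb P_{f^*,h})V^z_{f,h+1}(x_h,a_h)\big]\le\sum_h\psi_{f,h}(z).$$
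By the triangle inequality, $\psi_{f,h}(z)$ is at most the total variation distance between the two laws of $(x_h,a_h,x_{h+1})$ plus that between the two laws of $(x_h,a_h)$. Each is at most $\sqrt2\,D_z(f,f^*)$, so $\psi_{f,h}(z)^2\le8D_z^2(f,f^*)$. Applying Lemma 6 to each $h$ with $\mu/(8H)$ in place of $\mu$ gives Assumption 2 with $\kappa=8H^2\kappa_E$. ∎
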